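# A sharp convergence threshold for best responses in a two-firm game under normal mean-variance mixture chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Lisser and Singh computed a Nash equilibrium of a two-firm investment game with normal mean-variance mixture chance constraints by the best response algorithm. We ask when this algorithm is guaranteed to converge. We assume their convexity condition and positive definite market impact matrices, whose relative condition number is $\kappa$. A binding chance constraint damps the response of firm $i$ by a factor $s_i\ge1$, which we bound from below using the mixture parameters and the Lagrange multiplier. The algorithm converges whenever
$$s_1s_2\ \ge\ \Theta=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$
With four or more assets, no weaker condition on $(\kappa,s_1,s_2)$ suffices, even when the equilibrium is unique. With three or more assets, every non-proportional pair of matrices occurs in a game whose unique equilibrium is missed from almost every start. With two assets the threshold drops to $\Theta-1$, provided that one firm always responds on the boundary of its feasible set. Without damping, this gives convergence for $\kappa<17+12\sqrt2$, and the constant cannot be increased.

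*Keywords:* Chance-constrained game, Normal mean-variance mixture, Best response algorithm, Market impact

*MSC:* 90C15, 90C25, 91A10, 91A26

## 1. Introduction

Letting players answer each other optimally in turn is the oldest way of looking for an equilibrium, and goes back to Cournot. In chance-constrained games, each answer solves a convex program once the probability level is high enough. Such levels were obtained for independent Gaussian rows by Henrion and Strugarek (2008), and for elliptical and skewed models by Zhang and Lisser (2025, 2026). Nguyen et al. (2023) obtained them for normal mean-variance mixtures and deduced that a Nash equilibrium exists. They then ran the best response algorithm on a game between two firms, each with its own market impact matrix. It converged on their instance, and they gave no convergence theorem.

Three kinds of earlier results bear on this algorithm. First, proportional impact matrices give a potential game, as in Yang et al. (2013) and Wu et al. (2025). The algorithm is then a form of alternating projections (Cheney and Goldstein, 1959). Projections taken in different distances need not converge, which has led to modified schemes (Censor and Elfving, 1994; Byrne, 1999). Second, Lampariello et al. (2021) give conditions under which a multi-portfolio game is monotone. Strict monotonicity yields uniqueness (Rosen, 1965), but not in general the convergence of best responses. Third, the usual contraction test compares cross effects with the concavity of each player's problem (Li and Başar, 1987; Scutari et al., 2014). Applied in each firm's own norm, it requires $s_1s_2>\sqrt\kappa$.

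We have not seen the exact condition determined, nor its dependence on the number $d$ of assets. We prove that $s_1s_2\ge\Theta$ suffices. Here $\Theta\sim\sqrt\kappa/4$ for large $\kappa$, and $\Theta-1\sim(\kappa-1)^2/16$ as $\kappa\to1$, whereas $\sqrt\kappa-1$ is of first order. For $d\ge4$, the condition is also necessary for a guarantee in terms of $(\kappa,s_1,s_2)$. For $d\ge3$, the impact matrices alone guarantee convergence only if they are proportional. For $d=2$, they may disagree by a factor of almost 34, as long as one firm always responds on the boundary of its feasible set. Our counterexamples lie in the model of Nguyen et al. (2023) and satisfy their assumptions, for any prescribed mixing laws and skewness vectors.

Section 2 sets up the game. Section 3 proves convergence, and Section 4 proves sharpness. Section 5 treats a second form of transaction cost, and Section 6 concludes.

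## 2. The Game Model and Basic Concepts

### 2.1. Game Model

Two firms invest in $d$ assets, split into disjoint portfolios $k=1,\dots,K$. Firm $i$ chooses $x=(x_k)_k$ in
$$S^i=\{x\in\mathbb R^d : x\ge\epsilon^i,\ \mathbf 1^\top x\le B^i\},\qquad \epsilon^i>0 .$$
Its loss vectors are independent across portfolios and have the form
$$L^i_k=\mu^{i,k}+W^{i,k}\gamma^{i,k}+\sqrt{W^{i,k}}\,(\Sigma^{i,k})^{1/2}Z^{i,k}.$$
Here $Z^{i,k}$ is standard Gaussian and $\Sigma^{i,k}$ is positive definite. The variable $W^{i,k}$ is independent of $Z^{i,k}$ and takes values in $[w_l^{i,k},w_u^{i,k}]\subset(0,\infty)$.

Given loss limits $D^i_k$ and a level $\alpha_i\in(0,1)$, put $P^i_k(x_k)=\mathbb P\big((L^i_k)^\top x_k\le D^i_k\big)$. The feasible set of firm $i$, assumed non-empty, is
$$C^i=\{x\in S^i: F^i(x)\le0\},\qquad F^i(x)=\log\alpha_i-\sum_k\log P^i_k(x_k).$$
When firm $i$ plays $x$ and its rival plays $y$, its payoff is
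$$u^i(x,y)=(r^i)^\top x-(x+y)^\top\Omega^i(x+y),\qquad r^i=-(\mathbb E L^i_k)_k .$$
The impact matrix $\Omega^i$ is symmetric positive definite, with one diagonal block $\Omega^i_k$ per portfolio. We write $\nabla u^i$ for the gradient in $x$, $|\cdot|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function.

The following condition restates Assumption 2 of Nguyen et al. (2023). It is in force throughout.

**Assumption 1.** For all $i$ and $k$, with superscripts omitted, $\hat\mu=|\mu|/\sqrt{\lambda_{\min}(\Sigma)}$ and $\hat\gamma=|\gamma|/\sqrt{\lambda_{\min}(\Sigma)}$ satisfy
$$\sqrt{w_l}\,\Phi^{-1}(\alpha_i)>\sqrt{w_u}\,\max\Big\{\sqrt3,\ 4\Big(\hat\gamma\sqrt{w_u}+\frac{\hat\mu}{\sqrt{w_l}}\Big)\Big\}+\hat\gamma\,(w_u-w_l).$$

By Lemma 5 of that paper, the compact sets $C^i$ are then convex.

### 2.2. Basic Concepts

Let $\langle v,w\rangle_i=v^\top\Omega^iw$, with norm $\|\cdot\|_i$. The best response $\beta_i(y)$ is the $\|\cdot\|_i$-projection of $\frac12(\Omega^i)^{-1}r^i-y$ onto $C^i$. It is defined and continuous on all of $\mathbb R^d$. The *best response algorithm* starts from $x^2_0\in C^2$ and sets
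$$x^1_{n+1}=\beta_1(x^2_n),\qquad x^2_{n+1}=\beta_2(x^1_{n+1}).$$
Nash equilibria correspond to fixed points of $T=\beta_1\circ\beta_2$, and one exists by Brouwer's theorem.

**Definition 1.** Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $(\Omega^1)^{-1}\Omega^2$, and let $\Theta=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$.

Thus $\Theta\ge1$, with equality exactly when the two matrices are proportional.

**Definition 2.** For $s\ge1$, firm $i$ is *$s$-stiff* if
$$\langle\beta_i(y)-\beta_i(y'),\,y'-y\rangle_i\ \ge\ s\,\|\beta_i(y)-\beta_i(y')\|_i^2\qquad\text{for all }y,y'\in C^{-i},$$
where $C^{-i}$ is the rival's feasible set. Firm $i$ is *constrained* if $\beta_i(C^{-i})\subset\partial C^i$.

Stiffness is cocoercivity of $-\beta_i$. An $s$-stiff firm moves at most $1/s$ times as far as its rival, in its own norm.

We use three classical results.

- *Kantorovich's inequality* (Horn and Johnson, 2013). If $M$ is symmetric positive definite with condition number $m$, then $\max_{v\ne0}|v||Mv|/(v^\top Mv)=(1+m)/(2\sqrt m)$.
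- *The elliptical range theorem* (Horn and Johnson, 1991). For a complex $2\times2$ matrix $M$, the set $\{v^*Mv:|v|=1\}$ is a possibly degenerate elliptical disc whose foci are the eigenvalues of $M$.
- *Coppel's theorem* (Coppel, 1955). If a continuous self-map of a compact interval has no orbit of least period two, then all its orbits converge.

## 3. Convergence of the Best Response Algorithm

Projections onto curved sets are known to contract (Balashov and Golubev, 2012). The first three lemmas measure this effect for the joint chance constraint.

**Lemma 1.** *Let $h\ge0$. Suppose that*
$$\nabla u^i(x,y)^\top(x'-x)\le-h\|x'-x\|_i^2\tag{1}$$
*whenever $x=\beta_i(y)$ and $x'=\beta_i(y')$ with $y,y'\in C^{-i}$. Then firm $i$ is $(1+h)$-stiff. In particular, every firm is $1$-stiff.*

*Proof.* Add (1) to the same inequality with $(x,y)$ and $(x',y')$ exchanged. This gives
$$\langle x'-x+y'-y,\ x'-x\rangle_i\le-h\|x'-x\|_i^2,$$
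which is the claim. For $h=0$, (1) is the optimality condition for $x$. $\square$

**Lemma 2.** *For $x\in C^i$ and $v\in\mathbb R^d$,*
$$v^\top\nabla^2F^i(x)\,v\ \ge\ \frac9{16}\sum_k\big(1-P_k^i(x_k)\big)\frac{v_k^\top\Sigma^{i,k}v_k}{x_k^\top\Sigma^{i,k}x_k}.$$

*Proof.* Fix a portfolio and omit the indices. With $\sigma=\sqrt{x^\top\Sigma x}$, we have
$$P(x)=\mathbb E\,\Phi(g(x,W)),\qquad g(x,w)=\frac{D-(\mu+w\gamma)^\top x}{\sqrt w\,\sigma}.$$
Since $P(x)\ge\alpha_i$, some $w_0\in[w_l,w_u]$ has $g(x,w_0)\ge\Phi^{-1}(\alpha_i)$. The function $w\mapsto\sqrt w\,g(x,w)$ is affine, with slope at most $\hat\gamma$ in absolute value. As in Nguyen et al. (2023), Assumption 1 therefore gives, for all $w\in[w_l,w_u]$,
$$g>\sqrt3,\qquad g>4\big(\hat\gamma\sqrt{w_u}+\hat\mu/\sqrt{w_l}\big).\tag{2}$$

Fix $w$ and differentiate along a direction $v$ with $v^\top\Sigma v=1$. Put
$$t=\sigma'\in[-1,1],\qquad a=(\mu+w\gamma)^\top v/\sqrt w,\qquad b=gt+a.$$
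By (2), $|a|\le g/4$. From $(g\sigma)'=-a$ and $\sigma''=(1-t^2)/\sigma$ we get $g'=-b/\sigma$ and $g''=\big(2bt-g(1-t^2)\big)/\sigma^2$. Hence
$$\begin{aligned}
-\frac{\sigma^2(\Phi\circ g)''}{\Phi'(g)}&=gb^2-2bt+g(1-t^2)=\frac{(g^2-3)b^2+g^2+4gta+3a^2}{g}\\
&\ge\frac{(g-|a|)(g-3|a|)}{g}\ \ge\ \frac{3g}{16}.
\end{aligned}$$
Moreover, $g\Phi'(g)\ge g^2(1-\Phi(g))\ge3(1-\Phi(g))$. Taking expectations gives $-P''\ge\frac9{16}(1-P)/\sigma^2$. Finally, $(-\log P)''\ge-P''/P\ge-P''$, and we sum over $k$. $\square$

**Lemma 3.** *Suppose that for each $y\in C^{-i}$ the chance constraint has a multiplier $\lambda\ge\underline\lambda_i\ge0$ at $x=\beta_i(y)$. That is, $\lambda F^i(x)=0$ and $(\nabla u^i(x,y)-\lambda\nabla F^i(x))^\top(x'-x)\le0$ for all $x'\in S^i$. Then firm $i$ is $(1+\underline\lambda_ic_i)$-stiff, where*
$$c_i=\frac9{32}\,\min_{x\in C^i}\,\min_k\ \frac{\big(1-P^i_k(x_k)\big)\,\lambda_{\min}\big((\Omega^i_k)^{-1}\Sigma^{i,k}\big)}{x_k^\top\Sigma^{i,k}x_k}>0 .$$

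*Proof.* For $x'\in C^i$, Lemma 2 and Taylor's formula give
$$0\ge F^i(x')\ge F^i(x)+\nabla F^i(x)^\top(x'-x)+c_i\|x'-x\|_i^2 .$$
Multiplying by $\lambda$ and using the multiplier conditions yields (1) with $h=\underline\lambda_ic_i$. $\square$

**Lemma 4.** *Let $d\ge2$. Over non-zero $v,w$, the quantity*
$$\chi(v,w)=\frac{\langle v,w\rangle_1\langle v,w\rangle_2}{\|v\|_1^2\,\|w\|_2^2}$$
*has maximum $\Theta$ and minimum $1-\Theta$.*

*Proof.* Use coordinates in which $\Omega^1=I$. On the unit sphere, the quadratic form $v\mapsto(v^\top w)(v^\top\Omega^2w)$ has extreme values $\frac12(w^\top\Omega^2w\pm|w||\Omega^2w|)$. By Kantorovich's inequality, the extreme values of $\chi$ are $\frac12\big(1\pm\frac{1+\kappa}{2\sqrt\kappa}\big)$. $\square$

The main convergence result comes from measuring both firms in one norm, that of the geometric mean of $\Omega^1$ and $\Omega^2$.

**Theorem 1.** *Let firm $i$ be $s_i$-stiff for $i=1,2$.*

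1. *If $s_1s_2\ge\Theta$, the algorithm converges to a Nash equilibrium from every start.*
2. *If $s_1s_2>\Theta$, the equilibrium is unique and the convergence is linear with ratio $\Theta/(s_1s_2)$.*

*Proof.* Diagonalize the two forms simultaneously and rescale the axes so that $\Omega^1=\Lambda^{-1}$ and $\Omega^2=\Lambda$. The diagonal matrix $\Lambda$ has condition number $\sqrt\kappa$, so the Kantorovich constant of both $\Lambda$ and $\Lambda^{-1}$ is $\sqrt\Theta$. In this proof, $|\cdot|$ refers to these coordinates.

For $x,x'\in C^1$, put $v=x-x'$, $w=\beta_2(x')-\beta_2(x)$ and $v'=Tx-Tx'$. Stiffness says that
$$\langle v,w\rangle_2\ge s_2\|w\|_2^2,\qquad \langle v',w\rangle_1\ge s_1\|v'\|_1^2.\tag{3}$$
By the Kantorovich and Cauchy–Schwarz inequalities,
$$\frac{s_2}{\sqrt\Theta}|w||\Lambda w|\le s_2\,w^\top\Lambda w\le v^\top\Lambda w\le|v||\Lambda w| .$$
So $s_2|w|\le\sqrt\Theta\,|v|$. In the same way, $s_1|v'|\le\sqrt\Theta\,|w|$. Hence $T$ is Lipschitz on $C^1$ with constant $\Theta/(s_1s_2)$, which proves statement 2.

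Now let $s_1s_2=\Theta$. If $|v'|=|v|\ne0$, both Cauchy–Schwarz inequalities are equalities. Then $v$ is a positive multiple of $\Lambda w$, and $w$ is a positive multiple of $\Lambda^{-1}v'$. It follows that $v'=v$.

Let $x^*$ be a fixed point of $T$, and let $\bar x$ be a cluster point of $(x^1_n)$. Since $|x^1_n-x^*|$ is non-increasing, $|T\bar x-x^*|=|\bar x-x^*|$. The previous paragraph gives $T\bar x=\bar x$. Taking $x^*=\bar x$ now shows that $x^1_n\to\bar x$. $\square$

The case $\kappa=1$ is classical. When the stiffness comes from a term $-(s_i-1)\|x\|_i^2$ in the payoffs, $s_1s_2>\Theta$ is Rosen's condition with optimal weights. The new content of Theorem 1 is therefore the convergence, rather than the uniqueness.

With two assets, the topology of the boundary lowers the threshold by one.

**Theorem 2.** *Let $d=2$, and let firm $i$ be $s_i$-stiff with $s_1s_2>\Theta-1$. If $s_1s_2=1$, assume also that one firm is constrained. Then the algorithm converges to a Nash equilibrium from every start. In particular, this holds if one firm is constrained and $\kappa<17+12\sqrt2$.*

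*Proof.* We may assume that neither feasible set is a point. If $\beta_i(y)$ is interior to $C^i$, then $\beta_i(y')-\beta_i(y)=y-y'$ for $y'$ near $y$, which forces $s_i=1$. So one firm is constrained in every case. We take it to be firm 1, since otherwise the same argument applies to $\beta_2\circ\beta_1$.

Suppose that $T$ exchanges two distinct points. Then (3) holds with $v'=-v\ne0$. This gives $w\neq0$ and $\chi(v,w)\le-s_1s_2<1-\Theta$, contradicting Lemma 4. If $C^1$ is a segment, Coppel's theorem now ends the proof.

Otherwise $\partial C^1$ is a topological circle, with a covering map $\pi:\mathbb R\to\partial C^1$. Since $C^1$ is convex, the map $T:C^1\to\partial C^1$ has a continuous lift $\tilde T:C^1\to\mathbb R$. The function $\psi=\tilde T\circ\pi$ maps the compact interval $\tilde T(C^1)$ into itself, and $\pi\circ\psi=T\circ\pi$.

If $\psi(a)=b$ and $\psi(b)=a$, then $T$ exchanges $\pi(a)$ and $\pi(b)$. Hence $\pi(a)=\pi(b)$, and so $b=\psi(a)=\psi(b)=a$. By Coppel's theorem the orbits of $\psi$ converge. Therefore $T^nx=\pi(\psi^{n-1}(\tilde Tx))$ converges, and its limit is a fixed point.

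Finally, $\Theta<2$ is equivalent to $\sqrt\kappa<3+2\sqrt2$. $\square$

## 4. Sharpness of the Thresholds

In this section there is one portfolio. For $i=1,2$, fix a mixing variable $W^i$, a skewness vector $\gamma^i$, and a level $\alpha_i>\Phi\big(\sqrt{3w^i_u/w^i_l}\big)$. Assumption 1 cannot hold at lower levels. A game is *admissible* if it has these data and satisfies Assumption 1. It is *repelling* if it has a unique Nash equilibrium and, for Lebesgue-almost every start in $C^2$, no subsequence of the algorithm converges to it.

We first show that any linearized behaviour of the following kind occurs in an admissible game. For $A\subset\{1,\dots,d\}$, let $\mathbb R^A$ be the corresponding coordinate subspace.

**Definition 3.** A *local model* consists, for $i=1,2$, of:

- a set $A_i$ of at least two assets;
- a linear hyperplane $E_i$ of $\mathbb R^{A_i}$;
- an operator $H_i$ on $E_i$ that is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle_i$.

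We put $J_i=(I+H_i)^{-1}\Pi_i$, where $\Pi_i$ is the $\langle\cdot,\cdot\rangle_i$-orthogonal projection onto $E_i$.

Given a local model, define
$$\Delta_i=\{\zeta:\ \zeta_j\ge-m_i\ (j\in A_i),\ \ \zeta_j\ge0\ (j\notin A_i),\ \ \mathbf 1^\top\zeta\le m_i\}.$$
Let $\Delta_i^\circ$ be the interior of $\Delta_i\cap\mathbb R^{A_i}$ in $\mathbb R^{A_i}$. It contains $0$. We take $m_1=1$, and $m_2$ so large that $-J_2\Delta_1\subset\Delta_2^\circ$. Finally, let
$$b_i(\eta)=\operatorname*{argmin}_{\zeta\in E_i\cap\Delta_i}\ \|\zeta+\eta\|_i^2+\langle H_i\zeta,\zeta\rangle_i .$$
Then $b_2=-J_2$ on $\Delta_1$.

**Lemma 5.** *Fix a local model and $s_i\ge1$ such that $H_i-(s_i-1)I$ is positive definite. There is a vector $p>0$ such that, for all small $\rho>0$, some admissible game has $S^i=p+\rho\Delta_i$, with firm $i$ constrained and $s_i$-stiff for $i=1,2$. Write $\beta_i(p+\rho\eta)=p+\rho\zeta$. Uniformly for $\eta$ in any bounded set, as $\rho\to0$:*

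- *(a) $\zeta\in\mathbb R^{A_i}$ and $\operatorname{dist}(\zeta,E_i)=O(\rho|\zeta|)$;*
- *(b) $\zeta-b_i(\eta)\to0$;*
- *(c) if $\zeta\in\Delta_i^\circ$, then $\zeta=-J_i\eta+O(\rho|\eta|)$;*
- *(d) for each such $\rho$, the vectors $\eta$ with $\zeta=0$ lie in a proper linear subspace.*

*Proof. Step 1: the data.* Let $\nu_i\in\mathbb R^{A_i}$ be a Euclidean normal to $E_i$. Choose $p>0$ with $\nu_i^\top p\ne0$ for both $i$, and scale $\nu_i$ so that $\nu_i^\top p=1$. From now on we omit the index $i$ on the data.

Since $p\notin E$, there is a positive semidefinite matrix $\Gamma$ with kernel $\mathbb Rp$ such that $v^\top\Gamma v=\langle Hv,v\rangle_i$ on $E$. Let $Z$ be a standard normal variable independent of $W$, and let $\theta>0$ be the $\alpha$-quantile of $\sqrt WZ$. The matrix $\Sigma_0=\theta^{-2}(\nu\nu^\top+2\Gamma)$ is positive definite.

Let $Q_\rho(x)$ be the $\alpha$-quantile of $\rho W\gamma^\top x+\sqrt{Wx^\top\Sigma_0x}\,Z$. By the implicit function theorem, it is smooth in $(\rho,x)$ near $(0,p)$. Also,
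$$Q_0(p+v)=\sqrt{(1+\nu^\top v)^2+2v^\top\Gamma v}=1+\nu^\top v+v^\top\Gamma v+O(|v|^3).$$
Let $\iota$ be the indicator vector of the assets outside $A$. Set
$$\Sigma=\frac{\Sigma_0}{\rho^2},\qquad \mu=\frac{\iota-\mathbb E[W]\gamma-4\Omega p-\nabla Q_\rho(p)}{1+\rho},\qquad D=\mu^\top p+\frac{Q_\rho(p)}\rho .$$
Then $\hat\mu,\hat\gamma=O(\rho)$, so Assumption 1 holds for small $\rho$. The set $S=p+\rho\Delta$ has the required form, with positive minimal investments.

The chance constraint reads $f(x)\le0$, where $f(x)=\rho\mu^\top(x-p)+Q_\rho(x)-Q_\rho(p)$. We have $f(p)=0$. On $S$,
$$\nabla f=\nu+O(\rho),\qquad\nabla^2f=2\Gamma+O(\rho).\tag{4}$$
In particular, $C$ has non-empty interior. The choice of $\mu$ gives, for all $\zeta$ and $\eta$,
$$\nabla u(p+\rho\zeta,\,p+\rho\eta)=\nabla f(p)-\iota-2\rho\,\Omega(\zeta+\eta).\tag{5}$$

*Step 2: the active constraints.* Let $x=p+\rho\zeta$ be the response to $y=p+\rho\eta$. Fix $\zeta_\pm\in\Delta^\circ$ with $\nu^\top\zeta_\pm=\pm c_0$, where $c_0>0$.

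If $f(x)=0$, then $\nu^\top\zeta=O(\rho)$, so $\nabla f(x)^\top(\zeta_--\zeta)<0$. The Mangasarian–Fromovitz qualification therefore holds. Hence there is $\lambda\ge0$ with $\lambda f(x)=0$ such that $\zeta$ maximizes $q^\top\zeta$ over $\Delta$, where
$$q=\nabla u(x,y)-\lambda\nabla f(x)=(1-\lambda)\nu-\iota+O((1+\lambda)\rho).$$
Feasibility gives $\nu^\top\zeta\le O(\rho)$ and $\iota^\top\zeta\ge0$. Complementarity gives $\lambda\nu^\top\zeta=O(\lambda\rho)$. The inequalities $q^\top\zeta_\pm\le q^\top\zeta$ thus imply $c_0|1-\lambda|\le O((1+\lambda)\rho)$, and so $\lambda=1+O(\rho)$.

It follows that $f(x)=0$, so the firm is constrained. It also follows that $q_j<0$ for $j\notin A$, so these $\zeta_j$ vanish. Thus every response lies in
$$X=\{x\in S\cap(p+\mathbb R^A): f(x)=0\}.$$
By (4), the difference $v$ of two points of $X$ satisfies $\nu^\top v=O(\rho|v|)$, that is,
$$\operatorname{dist}(v,E)=O(\rho|v|).\tag{6}$$
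Since $p\in X$, this proves (a).

*Step 3: stiffness.* Let $x+v$ be another response. From $f(x+v)=f(x)=0$ and (4),
$$\nabla u(x,y)^\top v\le\lambda\nabla f(x)^\top v=-v^\top\Gamma v+O(\rho|v|^2).$$
By (6) and the hypothesis on $H$, the right side is at most $-(s_i-1)\|v\|_i^2$ for small $\rho$. Lemma 1 applies.

*Step 4: the limit.* For any point $p+\rho\zeta'\in X$, equations (4) and (5) give
$$\rho^{-2}\big[u(p,y)-u(p+\rho\zeta',y)\big]=\|\zeta'+\eta\|_i^2-\|\eta\|_i^2+\zeta'^\top\Gamma\zeta'+O(\rho).$$
All limit points of the sets $(X-p)/\rho$ lie in $E\cap\Delta$. Conversely, a point of $E\cap\Delta^\circ$ can be moved into $(X-p)/\rho$ by a step of size $O(\rho)$ along $\nu$, and such points are dense in $E\cap\Delta$. So if $\rho\to0$ and $\eta\to\eta_0$, every limit point of $\zeta$ is the unique minimizer $b_i(\eta_0)$. Compactness gives (b).

*Step 5: linearization.* If $\zeta\in\Delta^\circ$, then $q$ is orthogonal to $\mathbb R^A$. By (4) and (5),
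$$q=(1-\lambda)\nabla f(p)-\iota-2\rho\big[\Omega(\zeta+\eta)+\Gamma\zeta\big]+O(\rho^2|\zeta|).$$
Each unit vector $v\in E$ is within $O(\rho)$ of a vector of $\mathbb R^A$ orthogonal to $\nabla f(p)$. Pairing $q$ with that vector gives
$$v^\top\big[\Omega(\zeta+\eta)+\Gamma\zeta\big]=O\big(\rho(|\zeta|+|\eta|)\big).$$
Together with (a), this gives $\zeta=-J\eta+O(\rho(|\zeta|+|\eta|))$, and (c) follows.

If $\zeta=0$, the restriction of $\Omega\eta$ to $A$ is a multiple of the restriction of $\nabla f(p)$. Since $|A|\ge2$, this proves (d). $\square$

For the next lemma, equip $E_1$ with $\langle\cdot,\cdot\rangle_1$ and define on it the operator
$$M=(I+H_1)(I-J_1J_2).$$
Choose $0<R_-\le R_+$ such that $E_1\cap\Delta_1$ lies between the balls of $E_1$ with centre $0$ and radii $R_-$ and $R_+$. Put $\omega=R_-/R_+$.

**Lemma 6.** *For small $\rho$, the games of Lemma 5 have the following properties.*

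1. *If $\det(I-J_1J_2)<0$, there are at least two Nash equilibria.*
2. *Suppose that all eigenvalues of $J_1J_2$ on $E_1$ have modulus greater than one. Suppose also that either $M$ is a positive scalar, or $\dim E_1=2$ and a positive multiple of $M$ is at operator distance less than $\omega/2$ from a quarter-turn. Then the game is repelling.*

*Proof.* Properties (b) and (c) with $\eta=0$ give $\beta_i(p)=p$. So $(p,p)$ is an equilibrium.

*Statement 1.* By continuity, (a) and (c),
$$x-Tx=(I-J_1J_2)(x-p)+O(\rho|x-p|)$$
for $x$ near $p$. For small $\rho$, the point $p$ is thus an isolated zero of $I-T$ with index $-1$. Since $T$ is bounded, $I-T$ has Brouwer degree $1$ on a large ball. So it has another zero.

*Statement 2.* We first show that $\zeta=b_1(-J_2\zeta)$ forces $\zeta=0$. This equation means that
$$\langle M\zeta,\zeta'-\zeta\rangle_1\ge0\qquad\text{for all }\zeta'\in E_1\cap\Delta_1 .$$
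If $M$ is a positive scalar, take $\zeta'=0$. In the other case, rescale $M$ so that it is within $\omega/2$ of the quarter-turn. If $\zeta\ne0$, the choice $\zeta'=-R_-M\zeta/\|M\zeta\|_1$ gives the contradiction
$$\tfrac12R_-\|\zeta\|_1\le R_-\|M\zeta\|_1\le-\langle M\zeta,\zeta\rangle_1<\tfrac\omega2\|\zeta\|_1^2\le\tfrac12R_-\|\zeta\|_1 .$$

Next, choose a norm $|\cdot|_*$ on $\mathbb R^d$ in which $J_1J_2$ expands $E_1$ by a factor greater than one. Let $p+\rho\zeta\in\beta_1(C^2)$, and write $T(p+\rho\zeta)=p+\rho\zeta^+$. By (b) and the choice of $m_2$, property (c) applies to every response of firm 2 to a point of $C^1$. Using (a) and (c) for firm 1, we obtain a constant $c>1$ such that
$$|\zeta^+|_*\ge c\,|\zeta|_*\qquad\text{whenever }\zeta^+\in\Delta_1^\circ.\tag{7}$$

Consider fixed points $p+\rho\zeta$ of $T$ as $\rho\to0$. By (b), every limit point of $\zeta$ solves $\zeta=b_1(-J_2\zeta)$ and is therefore $0$. So for small $\rho$, all fixed points have $\zeta\in\Delta_1^\circ$, and (7) gives $\zeta=0$. The equilibrium is unique.

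Finally, choose $r_0>0$ such that $\Delta_1^\circ$ contains all $\zeta\in\mathbb R^{A_1}$ with $|\zeta|_*<r_0$. Then (7) gives $|\zeta^+|_*\ge\min\{r_0,\,c|\zeta|_*\}$ in all cases. Unless $x^1_1=p$, we conclude that $|x^1_n-p|_*\ge\rho r_0$ for all large $n$. By (d), the starts with $x^1_1=p$ form a null set. $\square$

**Theorem 3.** *Let $s_1,s_2\ge1$.*

1. *For $d\ge3$ and every non-proportional pair $\Omega^1,\Omega^2$, some admissible game is repelling.*
2. *For $d\ge4$ and every $\kappa$ with $s_1s_2<\Theta$, some pair of matrices with this $\kappa$ has an admissible repelling game in which firm $i$ is $s_i$-stiff.*
3. *For $d=2$ and every pair with $s_1s_2<\Theta-1$, there is an admissible repelling game in which firm $i$ is $s_i$-stiff.*
4. *For $d\ge2$ and every pair with $s_1s_2<\Theta$, there is an admissible game with at least two equilibria in which firm $i$ is $s_i$-stiff.*

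*Both firms are constrained in all these games.*

*Proof.* In each case we give a local model to which Lemma 6 applies.

*Statement 1.* If all corresponding $2\times2$ principal submatrices were proportional, the two matrices would be proportional. So there is a set $A$ of three assets such that the two forms are not proportional on $\mathbb R^A$. Take $A_1=A_2=A$. Choose $z\in\mathbb R^A$ such that $\langle z,\cdot\rangle_1$ and $\langle z,\cdot\rangle_2$ are not proportional on $\mathbb R^A$, and let
$$E_1=\{v\in\mathbb R^A:\langle z,v\rangle_2=0\}.$$
Then $e=\Pi_1z\ne0$. Take a $\langle\cdot,\cdot\rangle_1$-orthonormal basis of $E_1$ whose first vector is parallel to $e$. With $\delta=\omega/8$, define in this basis
$$H=\begin{pmatrix}2/\delta&1\\1&\delta\end{pmatrix},\qquad N=\begin{pmatrix}-2\delta&-1\\1&\delta\end{pmatrix}.$$
The matrix $H$ is positive definite. The second row of $N-H$ is zero, so $Nv=Hv+\ell(v)e$ for a linear form $\ell$ on $E_1$. This rank-one correction is the pole placement device of linear control.

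For small $t>0$, put
$$E_2=\{v-t\ell(v)z: v\in E_1\},\qquad H_1=tH,\qquad H_2=t^2I.$$
For $v\in E_1$, the projection $\Pi_2v$ is found by minimizing $\|v'-v\|_2^2+t^2\ell(v')^2\|z\|_2^2$ over $v'\in E_1$. The minimizer is $v+O(t^2|v|)$. Hence $J_2v=v-t\ell(v)z+O(t^2|v|)$, and on $E_1$,
$$J_1J_2=I-tN+O(t^2),\qquad M=tN+O(t^2).$$
The eigenvalues of $N$ are non-real with real part $-\delta/2$. Those of $J_1J_2$ therefore have squared modulus $1+t\delta+O(t^2)$. Also, $N$ is at distance $2\delta=\omega/4$ from a quarter-turn. Lemma 6 applies for small $t$, with stiffness $1$ in Lemma 5.

In the remaining cases, choose $s_i'>s_i$ such that $s=s_1's_2'$ satisfies the same strict inequality as $s_1s_2$.

*Statement 2.* On $\mathbb C^2\cong\mathbb R^4$, let the two inner products be the real parts of the Hermitian forms with matrices $I$ and $\operatorname{diag}(1,\kappa)$. By Lemma 4, there are $v_0,w\in\mathbb R^2$ with $\chi(v_0,w)=\Theta$. Let $E_2=\mathbb Cw$.

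The projection $\Pi_2$ is complex linear. Its numerical range is an elliptical disc with foci $0$ and $1$, and it contains $\Theta$. So $s\in(1,\Theta)$ is an interior point, and there are $t>0$ and a unit vector $v$ with $v^*\Pi_2v=s(1+\mathrm it)$.

Let $E_1=\mathbb Cv$ and $H_i=(s_i'-1)I$. On $E_1$, the operator $J_1J_2$ is multiplication by $1+\mathrm it$, which has modulus greater than one. The operator $M$ is multiplication by $-\mathrm is_1't$, a positive multiple of a quarter-turn.

The complex lines $E_1$ and $E_2$ are distinct. We may therefore take as asset coordinates a real basis with $E_1=\mathbb R^{\{1,2\}}$ and $E_2=\mathbb R^{\{3,4\}}$. Put $A_1=\{1,2,3\}$ and $A_2=\{2,3,4\}$. For $d>4$, append an identity block to both matrices. Neither operation changes $\kappa$.

*Statement 3.* Let $A_1=A_2=\{1,2\}$, $E_1=\mathbb Rv$ and $E_2=\mathbb Rw$, where $\chi(v,w)=1-\Theta$. Let $H_i=(s'_i-1)I$. Since $\Pi_1\Pi_2v=\chi(v,w)v$, the operator $J_1J_2$ acts on $E_1$ as the scalar $(1-\Theta)/s<-1$. So $M$ is a positive scalar.

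*Statement 4.* Choose $v_1,v_2$ with $\chi(v_1,v_2)=\Theta$. Let $A_i$ contain all assets, and let $E_i$ be a hyperplane containing $v_i$. Let $\pi_i$ be the $\langle\cdot,\cdot\rangle_i$-orthogonal projection onto $\mathbb Rv_i$, and put $H_i=(s_i'-1)I+t(I-\pi_i)$. As $t\to\infty$, we have $J_i\to\pi_i/s_i'$. Hence $\det(I-J_1J_2)\to1-\Theta/s<0$. $\square$

Theorems 1 and 3 together give the following characterization.

**Corollary 1.** *For $d\ge3$, the algorithm converges from every start in all admissible games with given impact matrices if and only if these matrices are proportional. For $d\ge4$, it does so in all admissible games with a given $\kappa$ and $s_i$-stiff firms if and only if $s_1s_2\ge\Theta$.*

In the repelling games, the budgets exceed the minimal investments by $O(\rho)$. The distance that the iterates eventually keep from the equilibrium is at least a fraction of the diameter of $S^1$, and this fraction does not depend on $\rho$.

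## 5. Competition of Two Firms Paying for Their Own Trades

In multi-portfolio games, a firm is commonly charged only for its own trades (Yang et al., 2013; Lampariello et al., 2021). With the same feasible sets and matrices, and a finite convex risk term $R^i$, the payoff becomes
$$(r^i)^\top x-R^i(x)-x^\top\Omega^i(x+y).$$
At a best response $x$, the vector $r^i-\Omega^i(2x+y)$ is a subgradient of the sum of $R^i$ and the indicator function of $C^i$. Monotonicity of subgradients gives, for two responses,
$$\langle2(x-x')+y-y',\ x-x'\rangle_i\le0 .$$
So both firms are $2$-stiff, whether or not any constraint binds.

The proof of Theorem 1 uses only stiffness and the compactness and convexity of the feasible sets. The algorithm therefore converges whenever $\Theta\le4$, that is, for
$$\kappa\le97+56\sqrt3\approx194 .$$
The usual test $s_1s_2>\sqrt\kappa$ covers only $\kappa<16$.

## 6. Conclusion

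The probability threshold that guarantees an equilibrium of the two-firm game does not guarantee that best responses find it. They do when the product of the firms' stiffness constants is at least $\Theta$, and this bound is exact for four or more assets. For two assets the threshold is $\Theta-1$, provided that one firm is constrained.

Three cases remain open:

- the exact stiffness threshold for three assets;
- the equality case $s_1s_2=\Theta-1$ for two assets;
- whether Theorem 2 holds when neither firm is constrained.
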